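# True Stationary Points of Deep ReLU Networks via Epigraph Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth data term plus a deep ReLU network with fixed, *unrestricted weights*. Smooth optimization guarantees a point from which no direction descends with slope above $\varepsilon$. For nonsmooth functions this is unattainable in the oracle model, and for an explicitly given network it is NP-hard. We show that a little *randomness in the biases* restores the guarantee. For a network with $n$ units and any depth, an $\varepsilon$-stationary point can be found in *quasi-polynomial time*, with exponent $O(\log n)$. The point is certified against all descent directions on an explicit ball. In particular, objectives without spurious near-stationary points are minimized *globally*. The algorithm works on the *epigraph lifting* of the network. It descends through $O(\log n)$ scales and halves the degeneracy of the lifted constraints at each one.

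## 1 Introduction

Reconstruction with a learned regularizer leads to the problem

$$\min_{x\in\mathbb R^d}\; F(x)=D(x)+\lambda R(x), \tag{P}$$

where $D$ is a smooth data term and $R$ is a trained network. Lage, Wong and Ehrhardt [1] treat networks with weights of either sign. They lift (P) to the epigraphs of the activations, penalize the gap, and apply the difference-of-convex algorithm (DCA) along increasing penalties. They prove that the penalty is eventually exact and leave convergence guarantees for their method, H-DC, open. Since global minimization is NP-hard, the first question is which kind of local optimality can be reached efficiently.

**Stationarity versus tractability.** Call $\hat x$ *$\varepsilon$-stationary with radius $r>0$* if

$$F(x)\ \ge\ F(\hat x)-\varepsilon\|x-\hat x\|\qquad\text{whenever }\|x-\hat x\|\le r. \tag{1}$$

Then every derivative in a unit direction is at least $-\varepsilon$, and some Clarke subgradient at $\hat x$ has norm at most $\varepsilon$. This is the direct analogue of a small gradient. The known efficient guarantees for deep networks are weaker, and allow points with a steep descent direction. We show that (1) can be reached in the sense of smoothed analysis, with adversarial weights and data and slightly random biases.

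### 1.1 Related Work

**Nonsmooth complexity.** No finite bound on the number of oracle queries guarantees a small subgradient of a Lipschitz function [2]. Getting near such a point takes exponentially many queries in the dimension [3]. Meaningful decrease is exponentially hard even when all near-stationary points are global minima [4]. Polynomial bounds are known for Goldstein stationarity, where a *convex combination* of nearby gradients is small [2, 5]. For explicit functions, testing or finding local optimality is hard in the worst case [6, 7, 8].

**Lifting and DC programming.** Epigraph lifting is exact without a penalty for input-convex networks [9]. Enhanced DC and penalty methods converge asymptotically to directional stationary points [10, 11], but without a subexponential bound on the work.

**Nondegenerate kinks.** When the active kinks are linearly independent, stationarity can be tested one kink at a time [12, 13]. This condition is generic [14], and under it active-set methods terminate finitely on piecewise linear functions [15]. Our innermost step is a quantitative version of this idea. Genericity alone gives no useful running time, because some of the exponentially many faces can be exponentially close to degenerate.

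**Smoothed analysis.** We use the model of Spielman and Teng [16], with noise on the biases only. Quasi-polynomial smoothed bounds are known for local Max-Cut [17]. We also borrow column selection by locally maximal volume [18], and the random stopping time that converts mistake bounds into generalization bounds [19].

**Contributions.**

- We compute a point satisfying (1) in smoothed quasi-polynomial time, at any depth (Theorem 1). To our knowledge, no subexponential bound was known.
- We deduce global optimality when there are no spurious near-stationary points (Corollary 2). Without noise, this case is already NP-hard (Proposition 3).
- We introduce a multiscale continuation that controls degeneracy at *adaptively chosen* points (Section 3).

## 2 Epigraph Lifting with Random Biases

### 2.1 Network inference problem

We use the architecture of [1]:

$$z_0=x,\qquad \phi_\ell=W_\ell z_{\ell-1}+U_\ell x+b_\ell,\qquad z_\ell=\sigma(\phi_\ell),\qquad R(x)=V^\top z_H+c_0. \tag{2}$$

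Here $\ell=1,\dots,H$, and $\sigma$ is convex with two linear pieces meeting at the origin, such as ReLU, leaky ReLU or the absolute value. Let $n$ be the number of hidden units, collect the biases in $b\in\mathbb R^n$, and write $F_b$ for the objective.

All other data are fixed, and $b$ is random. We call it *$\beta$-spread* if

$$d_{\rm TV}(b,\,b+h)\le\|h\|/\beta\qquad\text{for all }h\in\mathbb R^n .$$

Any fixed vector plus $\mathcal N(0,\beta^2I)$ noise is $\beta$-spread. Independent biases uniform on $[-1,1]$ are $(2/\sqrt n)$-spread. The algorithm sees $b$ and knows $\beta$, but does not know the law of $b$.

### 2.2 Epigraph lifting

The epigraph of $\sigma$ is a planar cone. Take coordinates along its two edges:

$$(\phi,z)=u\,(1,\sigma(1))+s\,(-1,\sigma(-1)),\qquad u,s\ge0 .$$

The gap $z-\sigma(\phi)$ penalized in [1] is a positive multiple of $\min(u,s)$. Put $v=(x,u,s)\in\mathbb R^N$ with $N=d+2n$, and call the coordinates of $u$ and $s$ *hidden*. The forward passes are exactly the points with

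$$C(v)=b,\qquad v\in\mathcal K:=\{u,s\ge0,\ \ u_is_i=0\text{ for all }i\},$$

where $C(v)_\ell=u_\ell-s_\ell-W_\ell z_{\ell-1}-U_\ell x$ is linear. Thus the nonsmoothness lies in a product set, and the noise is the right-hand side of a linear system, whatever the depth.

We need only the following properties, for some $L\ge2$.

- **(A1)** For each $(x,b)$, exactly one $v=v(x,b)\in\mathcal K$ has first block $x$ and satisfies $C(v)=b$. Moreover, $\|v(x,b)-v(x',b')\|\le L(\|x-x'\|+\|b-b'\|)$.
- **(A2)** $F_b(x)=f(v(x,b))$. The map $C$, its Jacobian $C'$ and $\nabla f$ are $L$-Lipschitz, and $f$ is $L$-Lipschitz in $(u,s)$.

For (2), $L$ is polynomial in the size of the network, the Lipschitz constant of $\nabla D$, $\lambda\|V\|$, the weight norms, and the products of Lipschitz constants of consecutive layers.

**Remark 1 (Scope).** The map $C$ may be nonlinear, so smooth layers with bounded first and second derivatives may be mixed with the kinks. Implicit layers satisfying (A1) are also allowed. For least-squares residual regularization [1], the objective is the squared norm $q(v)$ of an affine map. One takes $f=\sqrt{1+q}$, which changes $\varepsilon$ in (1) by the factor $2f(v(\hat x,b))$.

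### 2.3 Theoretical properties

An *operation* is a step of real arithmetic, a random draw, or an evaluation of $v$, $f$, $\nabla f$, $C$ or $C'$.

**Theorem 1.** *Assume (A1) and (A2). Let $\varepsilon,\beta,\zeta\in(0,1]$, $\Delta\ge1$ and $x^0\in\mathbb R^d$. Suppose that $b$ is $\beta$-spread and that $F_b(x^0)-\inf F_b\le\Delta$ with probability at least $1-\zeta/2$. Then Algorithm 2 stops after*

$$\frac{\Delta}{\beta}\left(\frac{NL}{\varepsilon\zeta}\right)^{O(\log 2n)}$$

*operations, and returns a point with probability at least $1-\zeta$. Every returned point $\hat x$ satisfies $F_b(\hat x)\le F_b(x^0)+\varepsilon$ and is $\varepsilon$-stationary for $F_b$ with radius*

$$r=\beta\left(\frac{NL}{\varepsilon\zeta}\right)^{-O(\log 2n)}.$$

*If $C$ is affine, as in (2), then $\hat x$ is computed exactly. Otherwise it is obtained to any accuracy $\delta$ by $O(1+\log(1/\delta))$ steps of an explicit contraction.*

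The conclusion concerns the network that was given. The algorithm does not replace its biases by more convenient ones.

Let $|\nabla^-F|(x)=\limsup_{x'\to x}(F(x)-F(x'))_+/\|x'-x\|$ be the descent slope. Since (1) bounds it by $\varepsilon$, we obtain the following.

**Corollary 2 (Global optimality).** *If $|\nabla^-F_b|>\varepsilon$ at every non-minimizer, then $\hat x$ is a global minimizer. If $|\nabla^-F_b|^2\ge2\kappa(F_b-\inf F_b)$ everywhere, then $F_b(\hat x)-\inf F_b\le\varepsilon^2/(2\kappa)$.*

These hypotheses concern only the realized $b$, and they allow Clarke critical points at kinks. The noise cannot be dropped, as a reduction in the style of [6, 7, 8] shows.

**Proposition 3.** *For ReLU networks with deterministic biases, finding an $\varepsilon$-stationary point is NP-hard. This holds even if $D=0$, the numbers $L$, $\Delta$ and $1/\varepsilon$ are polynomial in $d$, and every non-minimizer has descent slope at least $2\varepsilon$.*

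**Remark 2 (DCA can stall).** Noise alone does not make the fixed points of H-DC stationary. Take $F_b(x)=\frac12(x-\frac32)^2+(x+b)_+$ with $|b|<\frac14$, a penalty $\rho\ge1$, and the usual convention $\sigma'(0)=0$. From any $x\le-b$, DCA minimizes $\frac12(x-\frac32)^2+(1+\rho)(x+b)_+$. It stops at $x=-b$, where the descent slope exceeds $\frac14$.

All proofs are in the supplementary material.

## 3 Multiscale Continuation Algorithm

### 3.1 Continuation in scale

Suppose that $C(v)=b$ can be solved stably for $n$ coordinates, each of which is either an input coordinate or safely positive. The other coordinates then range over a product set, and the local problem splits into problems of dimension at most two. The difficulty is that descent may lead to points where no such choice exists.

Two ideas overcome this. First, if $e$ equations remain and their right-hand side has fresh noise, then at *every* nearby feasible point at least half of them can be eliminated. This takes a union bound over only $N^{e/2}$ subspaces, so $O(\log n)$ successive scales eliminate all equations.

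Second, the noise must look fresh at each scale, although there is only one vector $b$. We blur $b$ into $b'$ and run the next scale on many imitations of $b$ drawn around $b'$. The true $b$ is substituted at a random round. Only a few rounds can make progress, so the true round is unlikely to be one of them.

Set $J=\lfloor\log_2n\rfloor+1$ and $Q=\lceil(10NL/(\varepsilon\zeta))^2\rceil$. For $0\le j\le J$ define

$$r_j=\beta Q^{-10J-7-12j},\qquad \beta_j=\frac{r_j}{Q^{3}},\qquad \gamma_j=\frac{r_j}{10Q},\qquad e_j=\Big\lfloor \frac n{2^j}\Big\rfloor .$$

These are the radius, the noise level, the required decrease and the number of remaining equations.

A *frame of level* $0$ is a point $\bar v^0\in\mathcal K$ with $\|\nabla_xf(\bar v^0)\|\le3L^2$. It determines $B=C'(\bar v^0)$, $I_0=\emptyset$ and $g_0=f$. A frame of level $j$ has centers $\bar v^0,\dots,\bar v^j\in\mathcal K$ and sets of eliminated coordinates $I_0\subset\dots\subset I_j$. We write $\bar x^j$ for the first block of $\bar v^j$, put $\bar b^j=C(\bar v^j)$, and define

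$$\|h\|_j^2=\|h_{I_j^c}\|^2+\|Bh\|^2,\qquad \psi_j(v)=\frac{\sqrt{r_j^2+\|v-\bar v^j\|_j^2}-r_j}{Q},\qquad g_{j+1}=g_j+\psi_j .$$

A frame of level $j+1$ extends it by a center $\bar v^{j+1}\in\mathcal K$ and a set $I_{j+1}\supset I_j$ of size $n-e_{j+1}$ such that:

- **(F1)** $\|\bar v^{j+1}-\bar v^j\|_j\le r_j$.
- **(F2)** $\|h\|_j\le Q^5\|h\|_{j+1}$ for all $h$.
- **(F3)** $\bar v^{j+1}_i\ge Q^{-5}r_j$ for every hidden $i\in I_{j+1}\setminus I_j$.

The penalties $\psi_j$ become stiffer with $j$, but their slopes stay small.

**Lemma 4 (Halving the degeneracy).** *Fix a frame of level $j<J$. There is a rule, using $\mathrm{poly}(N,\log Q)$ operations, that takes $v\in\mathcal K$ with $\|v-\bar v^j\|_j\le r_j$ and either extends the frame with $\bar v^{j+1}=v$ or reports failure. If $b'\sim\mathcal N(\bar b^j,\beta_j^2I)$, then with probability at least $1-1/Q$ the rule succeeds simultaneously for all such $v$ with $C(v)=b'$.*

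### 3.2 Solving each subproblem

A call at level $j$ returns DONE, DESCENT or FAIL. The answer DESCENT$(x)$ always means

$$g_j(v(x,\bar b^j))\le g_j(\bar v^j)-\gamma_j. \tag{3}$$

This refers to the biases at the center, so progress made on an imitation remains valid for the caller.

**Lemma 5 (Separable step).** *Take a frame of level $J$ and $b$ with $\|b-\bar b^J\|\le Q\beta_J$. In $\mathrm{poly}(N)$ operations one obtains either DESCENT$(x)$ or DONE$(\hat x)$. In the second case, $\hat x$ is $\varepsilon$-stationary for $F_b$ with radius $r_J/L$, and $F_b(\hat x)\le g_J(\bar v^J)+\gamma_J$. For nonlinear $C$, the point $\hat x$ is specified by a contraction.*

**Algorithm 1: Refine** (input: a frame of level $j$ and biases $b$)

1. If $\|b-\bar b^j\|>Q\beta_j$, return FAIL. If $j=J$, return the answer of Lemma 5.
2. Draw $\xi\sim\mathcal N(0,\beta_{j+1}^2I)$ and set $b'=b-\xi$. If $\|b'-\bar b^j\|>Q\beta_j$, return FAIL.
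3. Draw $T$ uniformly from $\{1,\dots,Q^{14}\}$ and set $x=\bar x^j$. For $t=1,\dots,T$:
   - (a) If (3) holds, return DESCENT$(x)$.
   - (b) Extend the frame with $\bar v^{j+1}=v(x,b')$ by Lemma 4. If the rule fails, return FAIL.
   - (c) If $t=T$, set $b^t=b$. Otherwise draw $b^t\sim\mathcal N(b',\beta_{j+1}^2I)$.
   - (d) Call Refine on the extended frame and $b^t$. If it returns DESCENT$(x')$, set $x=x'$.
4. If the call in round $T$ returned DONE$(\hat x)$, return that answer. Otherwise return FAIL.

**Algorithm 2: Main loop** (input: $x^0$ and $b$)

1. Draw $\xi\sim\mathcal N(0,\beta_0^2I)$ and set $b'=b-\xi$ and $x=x^0$.
2. Draw $T$ uniformly from $\{1,\dots,\lceil Q\Delta/\gamma_0\rceil\}$. For $t=1,\dots,T$:
   - (a) If $t=T$, set $b^t=b$. Otherwise draw $b^t\sim\mathcal N(b',\beta_0^2I)$.
   - (b) If $\|\nabla_xf(v(x,b'))\|>3L^2$, move $x$ by a unit step against this gradient.
   - (c) Otherwise call Refine on the frame $\bar v^0=v(x,b')$ and $b^t$. If it returns DESCENT$(x')$, set $x=x'$.
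3. If round $T$ produced DONE$(\hat x)$, return $\hat x$. Otherwise report failure.

Both loops rely on the same observation.

**Lemma 6 (Random stopping).** *Let $b$ be $\beta$-spread. Draw $\xi\sim\mathcal N(0,\beta'^2I)$ and $T$ uniform on $\{1,\dots,M\}$ independently. Put $b'=b-\xi$ and $b^T=b$, and draw $b^t\sim\mathcal N(b',\beta'^2I)$ independently for $t<T$. Then $(b',T,b^1,\dots,b^T)$ is within total variation $\sqrt n\,\beta'/\beta$ of its law in the following* ideal experiment*: $b'$ has the law of $b$, the vectors $b^1,\dots,b^M$ are i.i.d. $\mathcal N(b',\beta'^2I)$ given $b'$, and $T$ is independent of all of them.*

**Remark 3 (Combination with H-DC).** Before the first round of Algorithm 2, one may run any heuristic on the blurred objective $F_{b'}$ and keep its output if it improves on $x^0$. The proof is unchanged. Algorithm 2 can therefore serve as a certified final stage for H-DC.

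## 4 Conclusion

Slightly random biases make true stationarity reachable for deep ReLU regularizers with arbitrary weights. The epigraph lifting turns the bent kinks of a deep network into one linear system over a product set, whose degeneracy can be removed scale by scale.

The result is a complexity bound, and its constants are not practical. It does not cover biases shared between units, as in convolutional layers, and it does not give exact local minimizers in general. We do not know whether the exponent $O(\log n)$ can be made constant.

---

# Supplementary Materials

Throughout we use $J\le n$ and $Q\ge100N^2L^2/(\varepsilon\zeta)^2$.

## A Estimates for frames

**1. Penalties.** Since $\|B\|\le L$, we have $\|h\|_j\le2L\|h\|$. Each $\psi_k$ is therefore nonnegative and $(2L/Q)$-Lipschitz, with $\psi_k(\bar v^k)=0$. Its Hessian satisfies

$$|\psi_k''(v)[h,h']|\le\|h\|_k\|h'\|_k/(Qr_k). \tag{4}$$

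Changing $b$ changes only hidden coordinates. By (A1) and (A2), the map $b\mapsto g_k(v(x,b))$ is thus $2L^2$-Lipschitz. Since $2L^2Q\beta_j\le\gamma_j$, for all $k$ and $x$,

$$\|b-b'\|\le Q\beta_j\ \Longrightarrow\ |g_k(v(x,b))-g_k(v(x,b'))|\le\gamma_j . \tag{5}$$

Within distance $1$ of $\bar v^0$ we also have $\|\nabla g_k\|\le3L^2+2L+1\le Q$.

**2. Nested balls.** By (F2),

$$\|h\|\le\|h\|_0,\qquad \|h\|_k\le Q^{5(j-k)}\|h\|_j\quad(k\le j). \tag{6}$$

In particular $\|\cdot\|_j$ is a norm, so the columns of $B$ indexed by $I_j$ are independent.

Let $\mathcal B_j=\{v:\|v-\bar v^j\|_j\le Qr_j\}$. If $v\in\mathcal B_{j+1}$, then

$$\|v-\bar v^{j+1}\|_j\le Q^6r_{j+1}=Q^{-6}r_j .$$

By (F1), this gives $\mathcal B_{j+1}\subset\mathcal B_j$. By (F3), it gives $v_i>0$ for hidden $i\in I_{j+1}\setminus I_j$. By induction,

$$v_i>0\quad\text{for all }v\in\mathcal B_j\text{ and all hidden }i\in I_j. \tag{7}$$

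**3. Linearization.** On the convex set $\mathcal B_0$ we have $\|C'-B\|\le LQr_0\le Q^{-10J-5}$. Put $\theta=Q^{-5J-5}$. By (6),

$$\|C(v')-C(v)-B(v'-v)\|\le\theta\|v'-v\|_j\qquad(v,v'\in\mathcal B_j). \tag{8}$$

## B Proof of Lemma 4

Write $I=I_j$, $r=r_j$, $\bar v=\bar v^j$, $e=e_j$, and $k=e_j-e_{j+1}=\lceil e/2\rceil$. Let $B_i$ be the $i$th column of $B$. Let $P$ be the orthogonal projection onto the complement of $\operatorname{span}\{B_i:i\in I\}$. It has rank $e$.

**1. Scaled columns.** Set $\tilde v_i=0$ if $i$ is hidden and $\bar v_i\le2r$, and set $\tilde v_i=\bar v_i$ otherwise. This point depends only on the frame.

For $v$ as in the lemma and $i\notin I$, we have $|v_i-\bar v_i|\le r$. Hence

$$|v_i-\tilde v_i|\le3r,\qquad\text{and}\qquad v_i\ge|v_i-\tilde v_i|\ \text{ if $i$ is hidden}. \tag{9}$$

For the second claim, either $\tilde v_i=0$, or $v_i>r\ge|v_i-\tilde v_i|$. Define

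$$a_i=(v_i-\tilde v_i)PB_i\quad(i\notin I),\qquad \eta=\frac r{2Q^4}.$$

**2. The rule.** Choose $k$ indices successively, each with $a_i$ at distance at least $\eta/N$ from the span of the earlier choices. Report failure if this is impossible.

For the chosen set $S$, let $E_i=\operatorname{span}\{a_l:l\in S\setminus\{i\}\}$. As long as some $i\in S$ and $l\notin I$ satisfy

$$\operatorname{dist}(a_l,E_i)>2\operatorname{dist}(a_i,E_i),$$

replace $i$ by $l$. Each exchange at least doubles the volume spanned by the chosen vectors. This volume starts at $(\eta/N)^k$ or more and never exceeds $(3Lr)^k$, so there are $O(N\log Q)$ exchanges.

At the end, accept $I_{j+1}=I\cup S$ if

$$\operatorname{dist}(a_i,E_i)\ge\frac{\eta}{2N}\qquad\text{for all }i\in S. \tag{10}$$

Otherwise report failure.

**3. An accepted set gives a frame.** Condition (F1) holds by assumption. By (10),

$$|v_i-\tilde v_i|\ge\frac{\eta}{2NL}\ge Q^{-5}r\qquad(i\in S),$$

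so (9) gives (F3).

By (9) and (10), $\operatorname{dist}(PB_i,E_i)\ge1/(12NQ^4)$. Hence $|h_i|\le12NQ^4\|PB_Sh_S\|$ for all $h$ and $i\in S$. Moreover,

$$\|PB_Sh_S\|=\|PBh-PB_{I_{j+1}^c}h_{I_{j+1}^c}\|\le2L\|h\|_{j+1}.$$

Therefore

$$\|h\|_j\le\|h\|_{j+1}+\|h_S\|\le(1+24N^{3/2}LQ^4)\|h\|_{j+1}\le Q^5\|h\|_{j+1},$$

which is (F2).

**4. Probability of success.** The vector

$$\omega=P(b'-\bar b^j)+PB(\bar v-\tilde v)$$

is Gaussian on the range of $P$, with covariance $\beta_j^2$ times the identity. It does not depend on $v$.

A subspace spanned by $k-1$ of the vectors $PB_i$ has codimension at least $e-k+1\ge k$ in that range. Considering $k$ orthonormal directions normal to it, we see that $\omega$ lies within $\beta_j/Q=2\eta$ of it with probability at most $Q^{-k}$. There are at most $N^{k-1}$ such subspaces. Thus $\omega$ is at distance at least $2\eta$ from all of them, except with probability $N^{k-1}Q^{-k}\le1/Q$.

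Assume this event, and take any admissible $v$ with $C(v)=b'$. By (8),

$$\Big\|\sum_{i\notin I}a_i-\omega\Big\|=\big\|P\big(B(v-\bar v)-(b'-\bar b^j)\big)\big\|\le\theta r\le\eta .$$

So if $E$ is spanned by at most $k-1$ of the $a_i$, then $\sum_ia_i$ is at distance at least $\eta$ from $E$. By the triangle inequality, some $a_l$ is at distance at least $\eta/N$ from $E$.

This shows that the initial selection succeeds. Applying it to $E=E_i$ after the last exchange gives $2\operatorname{dist}(a_i,E_i)\ge\eta/N$, which is (10). ∎

## C Proof of Lemma 5

Drop the index $J$ from $I,r,g,\gamma,\bar x,\bar v,\bar b$ and $\mathcal B$. Now $|I|=n$, so $h\mapsto(h_{I^c},Bh)$ is a linear bijection of $\mathbb R^N$. For a point $v$, write $w=v_{I^c}$.

**1. Product structure.** By (7), for $v\in\mathcal B$ the condition $v\in\mathcal K$ is equivalent to $w\in\mathcal K_I$. Here $\mathcal K_I$ is the product of the following factors:

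- a line for each input coordinate outside $I$;
- $\{0\}$ for each hidden coordinate whose partner lies in $I$;
- $\{u_i,s_i\ge0,\ u_is_i=0\}$ for each pair entirely outside $I$.

No pair lies entirely inside $I$, because $\bar v\in\mathcal K\cap\mathcal B$.

**2. The objective is almost linear in $w$.** Define $c$ and $\mu$ by

$$\nabla g(\bar v)\cdot h=c\cdot h_{I^c}+\mu\cdot Bh .$$

By (6) and $\|\nabla g(\bar v)\|\le Q$, we have $\|\mu\|\le Q^{5J+1}$. For $v\in\mathcal B$, (4) and (6) give

$$|(\nabla g(v)-\nabla g(\bar v))\cdot h|\le\Big(LQ^{10J}+\sum_{k<J}\frac{Q^{10(J-k)}}{Qr_k}\Big)Qr\,\|h\|_J\le\frac{2}{Q^2}\|h\|_J .$$

Let $v,v'\in\mathcal B$ satisfy $C(v)=C(v')$, and put $h=v'-v$. By (8), $\|Bh\|\le\theta\|h\|_J$. Hence $\|h\|_J\le2\|w'-w\|$ and $|\mu\cdot Bh|\le Q^{-4}\|h\|_J$. Integrating along the segment from $v$ to $v'$ gives

$$|g(v')-g(v)-c\cdot(w'-w)|\le\frac{\|w'-w\|}{2Q}. \tag{11}$$

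**3. The step.** Let $v^\circ=v(\bar x,b)$. Then $\|v^\circ-\bar v\|_J\le2L^2Q\beta_J\le r$, so $w^\circ\in\mathcal K_I$. Let $w^*$ minimize

$$c\cdot(w-w^\circ)+\frac1Q\|w-w^\circ\|_1\qquad\text{over }w\in\mathcal K_I,\quad\|w-w^\circ\|_\infty\le2r. \tag{12}$$

This problem separates over the factors of $\mathcal K_I$, and each factor needs a bounded number of comparisons.

To lift $w^*$, parametrize the points with $v_{I^c}=w^*$ by $p=B(v-\bar v)$. If $\|p\|\le r$, then $\|v-\bar v\|_J\le4\sqrt N\,r$. By (8), the map

$$p\ \mapsto\ p-C(v)+b$$

is $\theta$-Lipschitz on this ball, and its values have norm at most $Q\beta_J+\theta Qr\le r$. Its fixed point gives $v^*\in\mathcal B$ with $C(v^*)=b$. By Step 1, $v^*\in\mathcal K$, so $v^*=v(x^*,b)$, where $x^*$ is its first block.

Starting from $p=0$, one iteration gives $x^*$ exactly if $C$ is affine. In general it gives a point $x$ with $\|x-x^*\|\le Q^{5J}\theta r=Q^{-5}r$.

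The minimum in (12) is at most zero. By (11) and (5),

$$g(v^*)\le g(\bar v)+\gamma-\frac{\|w^*-w^\circ\|_1}{2Q}. \tag{13}$$

**4. A long step.** Suppose that $\|w^*-w^\circ\|_1\ge r$. Then (13) and (5) give

$$g(v(x^*,\bar b))\le g(\bar v)-3\gamma .$$

Replacing $x^*$ by $x$ costs at most $QL\cdot Q^{-5}r\le\gamma$. We return DESCENT$(x)$.

**5. A short step.** Otherwise we return DONE$(x^*)$. The bound on its value follows from (13) and $f\le g$.

Let $\|x'-x^*\|\le r/L$ and $v'=v(x',b)$. Then $\|v'-v^*\|\le r$. Hence $v'\in\mathcal B$, and $w'$ is feasible in (12). Optimality of $w^*$ and the triangle inequality give

$$c\cdot(w'-w^*)\ge-\|w'-w^*\|_1/Q .$$

Apply (11) and subtract the $J$ penalties, each of which is $(2L/Q)$-Lipschitz:

$$F_b(x')-F_b(x^*)\ge-\frac{\sqrt N+\frac12+2LJ}{Q}\,\|v'-v^*\|\ge-\varepsilon\|x'-x^*\|. \qquad\blacksquare$$

## D Proof of Lemma 6

Conditioning on $\xi$ shows that the laws of $(b-\xi,\xi)$ and $(b,\xi)$ differ in total variation by at most $\mathbb E\|\xi\|/\beta\le\sqrt n\,\beta'/\beta$.

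Given either pair, take its first entry as $b'$ and the sum of its entries as $b^T$. Then draw $T$ and the earlier $b^t$. The first pair produces the actual experiment and the second produces the ideal one. Applying the same randomized map to both does not increase total variation. ∎

## E Proof of Theorem 1

**1. Deterministic properties of Refine.** Every DESCENT answer satisfies (3), by Lemma 5 or by the test in step 3(a).

Consider a call at level $j<J$ that reaches step 3, and put $E(x)=g_{j+1}(v(x,b'))$. By (5) and $\psi_j(\bar v^j)=0$, initially

$$E(x)\le g_j(\bar v^j)+\gamma_j. \tag{14}$$

Every extended frame has $\bar b^{j+1}=b'$. Each update of $x$ therefore lowers $E$ by at least $\gamma_{j+1}$, and (14) persists.

Whenever step 3(b) is reached, (3) is false, so (5) gives

$$g_j(v(x,b'))>g_j(\bar v^j)-2\gamma_j. \tag{15}$$

These inequalities have two consequences.

- They give $\psi_j(v(x,b'))<3\gamma_j$, and hence $\|v(x,b')-\bar v^j\|_j<r_j$. The rule of Lemma 4 is thus always applied to an admissible point.
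- Since $E(x)\ge g_j(v(x,b'))$, at most $3\gamma_j/\gamma_{j+1}=3Q^{12}$ calls in the loop return DESCENT.

**2. Failure probability of Refine.** Let $p_j$ be the supremum, over frames of level $j$, of the probability of FAIL when $b\sim\mathcal N(\bar b^j,\beta_j^2I)$. By Markov's inequality, step 1 fails with probability at most $n/Q^2$. In particular $p_J\le1/Q$.

Let $j<J$. Passing to the ideal experiment of Lemma 6 costs at most $\sqrt n\,Q^{-12}\le1/Q$. In that experiment $b'\sim\mathcal N(\bar b^j,\beta_j^2I)$. The loop consists of the first $T$ rounds of a process that is independent of $T$ and runs for $Q^{14}$ rounds unless it returns earlier. The remaining causes of FAIL are as follows.

- Step 2 fails. This has probability at most $n/Q^2$.
- Step 3(b) fails in some round. This has probability at most $1/Q$, because Lemma 4 covers all admissible points simultaneously.
- Round $T$ is reached and its call returns DESCENT. This has probability at most $3Q^{12}/Q^{14}\le1/Q$.
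- Round $T$ is reached and its call returns FAIL. Given the preceding rounds, its frame is fixed and $b^T\sim\mathcal N(\bar b^{j+1},\beta_{j+1}^2I)$. This has probability at most $p_{j+1}$.

Hence $p_j\le p_{j+1}+4/Q$, and $p_0\le(4J+1)/Q$.

**3. The main loop.** By (A1) and (A2), a unit step in 2(b) changes $F_{b'}$ by at most

$$-3L^2+L/2+L^2\le-\gamma_0 .$$

A DESCENT answer also lowers $F_{b'}$ by at least $\gamma_0$.

Pass to the ideal experiment, at a cost of $\sqrt n\,\beta_0/\beta\le1/Q$. There $b'$ has the law of $b$. Except with probability $\zeta/2$, at most $\Delta/\gamma_0$ rounds move $x$. In that case round $T$ is one of them with probability at most $1/Q$. The call in round $T$ returns FAIL with probability at most $p_0$. The total failure probability is at most

$$\frac\zeta2+\frac{4J+3}{Q}\le\zeta .$$

**4. Correctness.** A returned point comes from the chain formed by the last call at each level. Every call in this chain receives the true vector $b$. By Lemma 5, $\hat x$ is $\varepsilon$-stationary for $F_b$ with radius

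$$r_J/L\ge\beta Q^{-22J-8}.$$

Along the chain, (14) gives $g_{j+1}(\bar v^{j+1})\le g_j(\bar v^j)+\gamma_j$. For the blurred vector $b'$ of the main loop, the test in step 1 at level $0$ and (5) give

$$g_0(\bar v^0)\le F_{b'}(x^0)\le F_b(x^0)+\gamma_0 .$$

Together with Lemma 5, this yields $F_b(\hat x)\le F_b(x^0)+3\gamma_0\le F_b(x^0)+\varepsilon$.

**5. Cost.** The main loop has $O(Q^{10J+9}\Delta/\beta)$ rounds. Each generates $O(Q^{14J})$ calls, with $\mathrm{poly}(N,\log Q)$ operations per call. The total is $(\Delta/\beta)\,Q^{24J+O(1)}$, as claimed. ∎

## F Proof of Proposition 3

We reduce from Max-Cut. Given a graph on $d$ vertices with edge set $\mathcal E$ and an integer $1\le k\le|\mathcal E|$, put

$$h(x)=\big(k-\tfrac12\big)\|x\|_\infty-\tfrac12\sum_{\{i,l\}\in\mathcal E}|x_i-x_l|,\qquad F=\max(h,-1),\qquad \varepsilon=\frac1{4d}.$$

Computing $\|x\|_\infty$ by a binary tournament gives a ReLU network of polynomial size and depth $O(\log d)$, with polynomial $L$. With $x^0=0$ we may take $\Delta=1$. For a sign vector $\chi$ we have $h(\chi)=k-\frac12-\operatorname{cut}(\chi)$, so $|h(\chi)|\ge\frac12$.

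Let $x\ne0$ and $m=\|x\|_\infty$. The identity

$$x=\tfrac12\int_{-m}^m\operatorname{sign}(x-t\mathbf 1)\,dt$$

writes $x$ as a positive combination of sign vectors $\chi_1\ge\chi_2\ge\cdots$ that agree in at least one coordinate. The function $h$ is linear on the cone they generate. So if $h(x)>-1$, one of the directions $\pm\chi_1$ decreases $F$ with slope at least $1/(2\sqrt d)\ge2\varepsilon$. If $h(x)\le-1$, then $x$ is a global minimizer.

If no cut has size at least $k$, the same decomposition gives $h\ge0$, and the origin is a global minimizer with value $0$. Otherwise $\min F=-1$, and such a cut gives descent slope at least $2\varepsilon$ at the origin.

In both cases every non-minimizer has descent slope at least $2\varepsilon$. An $\varepsilon$-stationary point is therefore a global minimizer, and its value decides the Max-Cut instance. ∎
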